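# Confidence limits for the Jaakkola–Haussler cross-validation bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The Jaakkola–Haussler bound controls the leave-one-out error of a kernel classifier by a count $C$ obtained from a single fit. We ask what this count says about the error $R$ of the classifier actually fitted to $T$ independent examples. For every non-negative kernel and every concave potential we show that $P(C\le k,\ R\ge r/T)\le(4k+2)/r$. Our main result is that this slow decay is optimal up to a constant factor for $k+1\le r\le T^{1/6}/50$. This holds with the Gaussian kernel, both for support vector machines and for logistic regression with a large prior variance. A lower bound of order $r^{-3/2}$ persists up to $r=T/3$. The guarantee is lost if the kernel may be negative, or if the margins behind the count are moved any fixed fraction of the way to the exact leave-one-out margins. The hard distributions depend on $T$ and are high dimensional.

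## 1 Introduction

The leave-one-out error of a kernel classifier can be bounded without retraining. Jaakkola and Haussler [10] showed that it suffices to delete each training example's own term from the decision function and count the examples that are then misclassified. The expectation of this count bounds the expected error of a classifier trained on one example fewer. It does not follow that a small count on a given sample says anything about the classifier fitted to that sample. Whether a small leave-one-out error implies a small error with high probability for practical algorithms is a question going back to Vapnik and Chervonenkis [14] (see [1]). The positive answers we know of rest on stability [4, 7], sample compression [5, 8] or a large margin [9].

We first prove a confidence bound for the unmodified count, assuming only that the kernel is non-negative. At confidence $1-\delta$ it scales as $1/\delta$. We then show that this dependence is optimal for Gaussian kernel classifiers down to $\delta$ of order $T^{-1/6}$, and that a polynomial dependence is needed all the way to constant error rates. Two further examples show that neither the sign condition nor the slack in the count can be removed. All the examples come from one construction, which we describe last.

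## 2 Kernel classifiers

Let $(X_1,S_1),\ldots,(X_T,S_T)$ be drawn independently from a distribution over examples with $\pm1$ labels. We consider the classifiers of [10].

**Definition 1** *Let $K$ be a positive semi-definite kernel and $F$ a continuous concave potential on $[0,1]$. The decision function is $f(X)=\sum_i\lambda_iS_iK(X,X_i)$, where $\lambda\in[0,1]^T$ maximizes*

$$J(\lambda)=-\frac12\sum_{i,j}\lambda_i\lambda_jS_iS_jK(X_i,X_j)+\sum_iF(\lambda_i).\tag{1}$$

*Its error is $R=P(Sf(X)\le0)$, the probability being over a new example. The reduced margins and the count are*

$$b_t=S_t\sum_{i\ne t}\lambda_iS_iK(X_t,X_i),\qquad C=\#\{t: b_t\le0\}.\tag{2}$$

The choice $F(\lambda)=\lambda$ gives the support vector machine, and the binary entropy gives logistic regression. The function $f$ is unique, since averaging two maximizers with different decision functions would increase $J$. If $\lambda$ is not unique we take the smallest count over the maximizers. Our examples work for every maximizer and do not exploit ties.

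Let $a_t$ be the margin on example $t$ of the classifier trained without it. The proof of Lemma 1 in [10] shows that

$$a_t\ge b_t,\tag{3}$$

so there are at most $C$ leave-one-out errors.

### 2.1 A confidence bound

Inequality (3) concerns the deletion of an example. The same variational argument can be applied to the exchange of one example for another.

**Lemma 1** *Let $\mathcal D_1$ and $\mathcal D_2$ be obtained by adding $(X_1,S_1)$ and $(X_2,S_2)$, respectively, to a common training set. Suppose that each added example has a positive reduced margin in its own training set, and a non-positive margin under the classifier trained on the other set. Then $S_1S_2K(X_1,X_2)<0$.*

When the kernel is non-negative, this cannot happen to two examples with the same label. A tournament argument, of the kind used for the jackknife+ [2], then gives the following.

**Theorem 1** *Suppose that $K(X,X')\ge0$ for all $X,X'$. For every classifier in Definition 1, every distribution and every integer $k\ge0$,*

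$$E\big[R\cdot\mathbf 1\{C\le k\}\big]\le\frac{4k+2}{T+1}.\tag{4}$$

*Consequently $P(C\le k,\ R\ge r/T)\le(4k+2)/r$ for all $r>0$.*

Both proofs are in Appendix A. The bound does not involve the dimension, the margin or the scale of the kernel. In [10] the bias term is represented by a constant added to the kernel, so the theorem covers every bounded kernel once that constant is large enough. A union bound over $k=2^{i+1}-2$, $i\ge0$, with failure probabilities $\delta/((i+1)(i+2))$, shows that with probability at least $1-\delta$

$$R\le\frac{8(C+1)\,(2+\log_2(C+1))^2}{\delta\,T}.\tag{5}$$

## 3 Lower bounds

There is reason to expect much more than Theorem 1. Consider a hard margin machine with weight vector $w$ and coefficients $\alpha_t$. An example is counted only if $\alpha_tK(X_t,X_t)\ge1$, and $\sum_t\alpha_t=\|w\|^2$. Hence $C$ is at most the number of support vectors, and also at most the squared ratio of radius to margin (see [12] for a recent treatment). Each of these two quantities, call it $B$, is known to satisfy

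$$R=O\!\left(\frac{B+\log(1/\delta)}{T}\right)\tag{6}$$

with probability $1-\delta$. For support vectors this follows from stable compression [5, 8], and for the margin it was proved recently in [9]. Taking $B=C$ would unify and sharpen both results. We show that this is impossible.

Given a kernel $K_0$ with unit diagonal, the *standard classifiers* for $K_0$ are the following two, both with kernel $\beta K_0$:

1. the support vector machine, for any $\beta\ge2$;
2. logistic regression, for all $\beta$ above a threshold that may depend on $T$ and on the example.

The Gaussian kernel is $K_0(X,X')=e^{-\|X-X'\|^2}$. Every distribution below has finite support and noiseless labels. The distribution and its dimension depend on the parameters of the theorem.

### 3.1 The order of the tail

**Theorem 2** *Let $k\ge0$ be an integer and $k+1\le r\le T^{1/6}/50$. There is a distribution on a Euclidean space for which both standard classifiers with the Gaussian kernel satisfy*

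$$P(C\le k,\ R\ge r/T)\ge\frac{k+1}{34\,r}.\tag{7}$$

In this range the worst case probability over non-negative kernels is therefore $\Theta((k+1)/r)$. In particular, for $2T^{-1/6}\le\delta\le1/34$, the error certified at confidence $1-\delta$ by a count of zero is of order exactly $1/(\delta T)$. Also, the count and the confidence term multiply, whereas in (6) they add.

For larger errors we obtain a weaker exponent.

**Theorem 3** *Let $T\ge100$ and $1\le r\le T/3$. There is a distribution on a Euclidean space for which both standard classifiers with the Gaussian kernel satisfy*

$$P(C=0,\ R\ge r/T)\ge\frac{r^{-3/2}}{12000}.\tag{8}$$

Thus a Gaussian support vector machine can have $C=0$ and $R\ge1/3$ with probability of order $T^{-3/2}$. Extra powers of $\log(T/\delta)$ cannot rescue (6) with $B=C$, nor can replacing the denominator by $\sqrt T$. The proofs are in Appendices D and E.

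The closest earlier result is that of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1]. They construct a one-inclusion graph algorithm whose tail is no better than Markov's inequality allows, over a wider range of $\delta$ than in Theorem 2. We borrow their idea of specifying the bad samples by a checksum, as in Varshamov–Tenengolts codes. In their setting the algorithm is designed to fail on those samples. Here the algorithm is a fixed convex program, and the checksum has to be computed by the geometry of the examples. Lower bounds on a different quantity, the mean squared error of cross-validation, are given in [11].

### 3.2 Tighter counts and signed kernels

One may also try to improve the bound of [10] by narrowing the gap in (3). For $0<\rho\le1$ let

$$C_\rho=\#\{t:(1-\rho)b_t+\rho a_t\le0\}.$$

This lies between the number of leave-one-out errors, which is $C_1$, and $C$.

**Theorem 4** *Let $T\ge100$.*

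*(a) For every $0<\rho\le1$ there is a distribution on a Euclidean space for which both standard classifiers with the Gaussian kernel satisfy $P(C_\rho=0,\ R\ge1-5/T)\ge1/60$.*

*(b) For every $\eta>0$ there are a distribution and a positive definite kernel $K_0\ge-\eta$ on its support, with unit diagonal, for which both standard classifiers satisfy $P(C=0,\ R\ge1-5/T)\ge1/60$.*

Part (a) applies equally to any bound whose margins always close at least a fraction $\rho$ of the gap in (3). Of all the counts on the segment from $C$ to exact cross-validation, only $C$ satisfies a bound like (4). Part (b) shows that arbitrarily small negative kernel values can invalidate Theorem 1. The proof is in Appendix E.

## 4 A generic construction

Our examples consist of nearly orthogonal positive points together with some auxiliary points, which we call anchors. The margins at the positive points can be prescribed to leading order.

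**Definition 2** *A design consists of a finite set $V$, a symmetric matrix $G$ indexed by $V$ with zero diagonal, numbers $\kappa_x>0$ and $\tau_x$ for $x\in V$, and a finite, possibly empty, family of alarms. The field of a subset $N\subseteq V$ at $x\in V$ is*

$$h_x(N)=\sum_{y\in N}(G_{xy}-\kappa_x\kappa_y)-\tau_x.\tag{9}$$

*An alarm $z$ has weights $v_z(y)>0$ and a threshold $\theta_z$ that differs from every subset sum $v_z(N)=\sum_{y\in N}v_z(y)$. The set $N$ triggers $z$ if $v_z(N)<\theta_z$.*

The set $\mathcal A$ of anchors consists of four points $c_1,\ldots,c_4$ and one point $g_z$ for each alarm. The points $c_3,c_4$ are labeled $-1$, and all other points of $\mathcal A\cup V$ are labeled $+1$. The *hard margin machine* maximizes (1) with $F(\alpha)=\alpha$ over all $\alpha\ge0$.

When this machine is trained on $\mathcal A\cup N$ with a kernel of unit diagonal, we write $m_x(N)=f(x)-\alpha_x$ for $x\in V$, with $\alpha_x=0$ if $x\notin N$. Thus $m_x(N)$ is the reduced margin if $x\in N$ and the test margin otherwise.

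**Lemma 2** *Fix a design. For all small $\epsilon>0$ there is a strictly positive definite kernel $K_0$ on $\mathcal A\cup V$, with unit diagonal, for which the hard margin machine on $\mathcal A\cup N$ has the following properties for every $N\subseteq V$.*

1. *All coefficients are less than $2$, and all anchors have positive reduced margins.*
2. *If $N$ triggers no alarm, then $m_x(N)=\epsilon^2h_x(N)+O(\epsilon^3)$ for all $x\in V$.*
3. *If $N$ triggers an alarm, then $m_x(N)>0$ for all $x\in V$.*

*The kernel equals $\epsilon^2G_{xy}$ at distinct $x,y\in V$ and is positive elsewhere. If $G_{xy}>0$ for all $x\ne y$, the points can be placed in a Euclidean space so that $K_0$ is the Gaussian kernel.*

The proof is in Appendix B. The next lemma, proved in Appendix C, passes to the standard classifiers and allows repeated examples. The convergence of logistic regression to the hard margin solution is well known [13]; we need it for the coefficients as well.

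**Lemma 3** *Fix a training sample from a finite labeled set on which $K_0$ is strictly positive definite with unit diagonal. Suppose the hard margin machine on the distinct sample points has decision function $f_0$ and coefficients $\alpha_x<2$. Put $s=1$ for the standard support vector machine and $s=\log\beta$ for logistic regression, and let $\alpha'_t=\beta\lambda_t/s$. Then*

$$\sum_{t:X_t=x}\alpha'_t=\alpha_x+o(1),\qquad \frac fs=f_0+o(1),\qquad \frac{b_t}s=S_tf_0(X_t)-\alpha'_t+o(1).\tag{10}$$

*The $o(1)$ terms are zero for the support vector machine and tend to zero as $\beta\to\infty$ for logistic regression. In particular, a standard classifier counts at most one copy of any point, and counts none if the hard margin machine gives that point a positive reduced margin.*

For Theorem 2 we take $G_{xy}$ to be essentially $(x-y)^2$ on a set of integers. The field at $x$ then depends only on three power sums of $N$ and on whether $x\in N$. When the power sums take prescribed values, the classifier is right on $N$ and wrong on the rest of $V$. This is related to the fact that a non-negative symmetric matrix with zero diagonal can have as few as two non-positive eigenvalues [6].

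Such a match is rare, so we use many distant copies of the design. The difficulty is that the unmatched copies would ordinarily make the count large. The alarms prevent this: a copy contributes to the count only when it is a match plus one extra point.

## 5 Discussion

For non-negative kernels the count of [10] certifies the fitted classifier, and for $k+1\le r\le T^{1/6}/50$ we have found the strength of the certificate up to a constant factor. It is much weaker than that of the larger sparsity and margin bounds, and it does not survive a fixed step toward exact cross-validation.

We have not determined the tail for larger $r$. At $k=0$ and $r\le T/3$ it lies between the orders $r^{-3/2}$ and $r^{-1}$. Our examples also use a growing dimension and very small test margins, so they do not exclude better bounds in a fixed dimension or for counts with an added safety margin.

## A Proof of the confidence bound

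**Proof of Lemma 1:** Let $\phi$ be a feature map for $K$ and put $z_t=S_t\phi(X_t)$. For coefficients $\mu$ on the common examples, let $J_0(\mu)$ be the objective (1) on those examples and let $u(\mu)=\sum_t\mu_tz_t$. Write the solution on $\mathcal D_i$ as $(\mu^i,\lambda_i)$ and put $u_i=u(\mu^i)$.

With $\lambda_i$ held fixed, $\mu^i$ maximizes $J_0(\mu)-\lambda_i\langle z_i,u(\mu)\rangle$. Comparing $\mu^1$ with $\mu^2$ in each of these two problems and adding the inequalities gives

$$\lambda_1\langle z_1,u_2-u_1\rangle+\lambda_2\langle z_2,u_1-u_2\rangle\ge0.\tag{11}$$

The reduced margins are $b_i=\langle z_i,u_i\rangle$. The margins under the other classifier are $a_1'=\langle z_1,u_2+\lambda_2z_2\rangle$ and $a_2'=\langle z_2,u_1+\lambda_1z_1\rangle$. Thus (11) reads

$$2\lambda_1\lambda_2\langle z_1,z_2\rangle\le\lambda_1(a'_1-b_1)+\lambda_2(a'_2-b_2).\tag{12}$$

By assumption $a'_i\le0<b_i$. If $\lambda_1=\lambda_2=0$, then both $\mu^i$ maximize $J_0$, so $u_1=u_2$ and $a'_1=b_1$, a contradiction. Hence the right side of (12) is negative, and $\langle z_1,z_2\rangle<0$. □

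**Proof of Theorem 1:** Draw $T+1$ examples and let $\mathcal D_{-j}$ omit the $j$th. For each $j$ fix a maximizer on $\mathcal D_{-j}$ with the smallest count. Call $j$ *bad* if that count is at most $k$ and the classifier has a non-positive margin on example $j$. By exchangeability, the left side of (4) is the expected number of bad indices divided by $T+1$.

Let $j\ne l$ be bad and have the same label. By Lemma 1, either $l$ is counted in $\mathcal D_{-j}$ or $j$ is counted in $\mathcal D_{-l}$. If $d$ bad indices share a label, it follows that $d(d-1)/2\le dk$, so $d\le2k+1$. There are two labels, which proves (4). The tail bound is Markov's inequality. □

## B Proof of Lemma 2

Let $\gamma=\min_{z,N}|v_z(N)-\theta_z|>0$ and let $v_{\min}$ be the smallest alarm weight. Fix $A>0$ with

$$A^2\gamma\,v_{\min}/2>\max_{x,N}|h_x(N)|.\tag{13}$$

These constants are not needed if there are no alarms. All $O(\cdot)$ terms refer to $\epsilon\to0$ with the design and $A$ fixed.

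**The anchors.** Let $\xi^2=\frac14\log2$ and $\zeta^2=\frac52\log2$, and put

$$c_{1,2}=(\pm\xi,0,0),\qquad c_{3,4}=(0,\pm\xi,\zeta).$$

The Gaussian kernel between two of these points is $1/2$ if their labels agree and $1/8$ otherwise. For each alarm, add a new coordinate direction $e_z$ and choose $g_z=(0,0,\zeta_z)+\xi_ze_z$, with $\xi_z>0$, so that

$$K_0(g_z,c_{1,2})=\tfrac34-\tfrac58\epsilon A\theta_z,\qquad K_0(g_z,c_{3,4})=\tfrac18.$$

At $\epsilon=0$ this requires a triangle with sides $\zeta\approx1.32$, $(\log\frac43-\xi^2)^{1/2}\approx0.34$ and $(\log8-\xi^2)^{1/2}\approx1.38$. That triangle is non-degenerate. Hence $g_z$ exists for small $\epsilon$, and the anchors converge to an affinely independent configuration. Their limiting Gaussian kernel matrix is strictly positive definite.

Let $\phi$ be a feature map for the anchors and $\mathcal H$ the span of the $\phi(c_i)$. With $s_i$ the label of $c_i$, define

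$$w_0=\tfrac45\sum_is_i\phi(c_i),\qquad w_1=7^{-1/2}\sum_i\phi(c_i).$$

Direct calculation gives $\|w_0\|^2=16/5$, $\|w_1\|=1$, $\langle w_0,w_1\rangle=0$, and

$$\langle w_0,\phi(c_i)\rangle=s_i,\qquad\langle w_0,\phi(g_z)\rangle=1-\epsilon A\theta_z.$$

Also $\langle w_1,\phi(a)\rangle\to\sqrt7/4$ for every anchor $a$.

**The kernel on $V$.** For $x\in V$ let $p_x=\epsilon\kappa_xw_1-\frac5{16}\epsilon^2\tau_xw_0$. Set $K_0(x,x)=1$, set $K_0(x,y)=\epsilon^2G_{xy}$ for $y\ne x$, and set

$$K_0(x,c_i)=\langle p_x,\phi(c_i)\rangle,\qquad K_0(x,g_z)=\langle p_x,\phi(g_z)\rangle+\epsilon Av_z(x).\tag{14}$$

For each anchor $a$, the ratio $K_0(x,a)/\epsilon$ has a positive limit. The whole kernel matrix converges to a block diagonal matrix formed by the anchor matrix and the identity, so it is strictly positive definite for small $\epsilon$. Extend $\phi$ to $V$ accordingly. By (14), $p_x$ is the projection of $\phi(x)$ onto $\mathcal H$, and $\langle w_0,\phi(x)\rangle=-\epsilon^2\tau_x$.

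**Gaussian realization.** Suppose $G_{xy}>0$ for $x\ne y$, and let $\ell=\log(1/\epsilon)$. We need

$$\|x-a\|^2=-\log K_0(x,a)=\ell+O(1),\qquad\|x-y\|^2=-\log K_0(x,y)=2\ell+O(1).$$

Write $x=(x',x'')$, with $x'$ in the Euclidean space of the anchors and $x''$ in $|V|$ new coordinates. Subtracting the equation for $c_1$ from those for the other anchors leaves a square linear system for $x'$. Its right side is bounded and its matrix has a non-singular limit, so $x'=O(1)$. The equation for $c_1$ then prescribes $\|x''\|^2=\ell+O(1)$, and the equations for pairs prescribe $\langle x'',y''\rangle=O(1)$. The prescribed Gram matrix $\ell I+O(1)$ is positive definite for small $\epsilon$, so the vectors $x''$ exist.

**The solution.** Let $\phi'$ be the component of $\phi$ orthogonal to $\mathcal H$, and $K'$ its kernel. Then

$$K'(x,y)=\delta_{xy}+\epsilon^2(G_{xy}-\kappa_x\kappa_y)+O(\epsilon^4),\qquad K'(x,g_z)=\epsilon Av_z(x).\tag{15}$$

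On $V\cup\{g_z\}$, the entries of $K'$ are at most $1$ in absolute value and its eigenvalues are bounded away from zero.

We look for the weight vector in the form $w=w_0+\sum_j\alpha_j\phi'(j)$, where $j$ ranges over $N\cup\{g_z\}$. Any such $w$ has margin exactly $1$ at each $c_i$. Put $t_x=1+\epsilon^2\tau_x$ and $t_z=\epsilon A\theta_z$, and let $\alpha\ge0$ maximize $\alpha^Tt-\frac12\alpha^TK'\alpha$. Then

$$K'\alpha\ge t,\qquad\alpha_j\big((K'\alpha)_j-t_j\big)=0\ \text{ for all }j.\tag{16}$$

These are the margin constraints and the complementary slackness conditions for $w$ at the points $j$.

From $\alpha^TK'\alpha=\alpha^Tt$ we get $\alpha=O(1)$. For $x\in N$, the constraint in (16) reads $\alpha_x+O(\epsilon)\ge t_x$. So $\alpha_x>0$, the constraint is tight, and $\alpha_x=1+O(\epsilon)$. Summing the equalities in (16) over the alarms gives

$$\sum_{z,z'}\alpha_z\alpha_{z'}K'(g_z,g_{z'})=\epsilon A\sum_z\alpha_z\big(\theta_z-v_z(N)+O(\epsilon)\big),\tag{17}$$

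and therefore $\alpha_z=O(\epsilon)$.

The projection of $\sum_j\alpha_j\phi(j)$ onto $\mathcal H$ is thus $O(\epsilon)$. Consequently $w=\sum_i\alpha_{c_i}s_i\phi(c_i)+\sum_j\alpha_j\phi(j)$ with $\alpha_{c_i}=\frac45+O(\epsilon)>0$. All the optimality conditions hold, so $w$ is the hard margin solution. Each anchor has margin at least $1$ and coefficient less than $1$, which proves property 1.

For $x\in V$, (15) gives

$$m_x(N)=\epsilon^2h_x(N)+O(\epsilon^3)+\epsilon A\sum_z\alpha_zv_z(x).\tag{18}$$

If no alarm is triggered, every bracket in (17) is negative. All $\alpha_z$ then vanish, and property 2 follows. If $z$ is triggered, its constraint in (16) gives

$$\sum_{z'}\alpha_{z'}\ge\sum_{z'}K'(g_z,g_{z'})\alpha_{z'}\ge\epsilon A\gamma/2.$$

The last term of (18) is then at least $\epsilon^2A^2\gamma v_{\min}/2$, and property 3 follows from (13). There are finitely many $N$, so one $\epsilon$ serves for all. □

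## C Proof of Lemma 3

In the variables $\alpha'_t\in[0,\beta/s]$, the objective is a positive multiple of

$$-\frac12\sum_{t,t'}\alpha'_t\alpha'_{t'}S_tS_{t'}K_0(X_t,X_{t'})+\sum_tF_\beta(\alpha'_t),\qquad F_\beta(u)=\frac\beta{s^2}F\!\left(\frac{su}\beta\right).\tag{19}$$

For the support vector machine $F_\beta(u)=u$. Then (19) is the hard margin objective in the total coefficients of the distinct points. Its unique maximizer $\alpha$ is feasible because $\alpha_x<2\le\beta$, so (10) holds exactly.

The entropy satisfies $\lambda\log(1/\lambda)\le F(\lambda)\le\lambda\log(e/\lambda)$. With $s=\log\beta$, it follows that $F_\beta(u)\to u$ uniformly on bounded sets, and that $F_\beta(u)\le u+1$ for $\beta\ge e$. The maximum of (19) is non-negative and its quadratic part is negative definite in the totals, so the maximizers stay bounded as $\beta\to\infty$. Every limit point maximizes the hard margin objective and therefore has totals $\alpha_x$. This gives (10).

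If $S_tf_0(X_t)>\alpha_{X_t}$, then (10) gives $b_t>0$. If two copies of $x$ were counted, each would have $\alpha'_t\ge1-o(1)$, contradicting $\alpha_x<2$. □

In each application below only finitely many samples are possible, so a single threshold on $\beta$ serves for all of them.

## D Proof of Theorem 2

Let $M=\lceil16r\rceil\le17r$ and $V=\{1,\ldots,M\}$. The hypotheses give $k+1\le M/16$ and $T\ge600M^6$.

**The checksum.** For $N\subseteq V$ let

$$\sigma(N)=\Big(|N|,\ \sum_{y\in N}y,\ \sum_{y\in N}y^2\Big).$$

Suppose $N$ contains each point independently with probability $1/8$. The three coordinates have variances at most $M/8$, $M^3/8$ and $M^5/8$. By Chebyshev's inequality, they are all within $M^{1/2}$, $M^{3/2}$ and $M^{5/2}$ of their respective means with probability at least $5/8$. Also $P(|N|>M/2)\le1/4$. These windows contain at most $27M^{9/2}$ integer triples. Hence there is a set $N^*$ with $|N^*|\le M/2$ and

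$$q=P\big(\sigma(N)=\sigma(N^*)\big)\ge M^{-9/2}/72.\tag{20}$$

Call $N$ *matched* if $\sigma(N)=\sigma(N^*)$, and *flagged* if $N\setminus\{a\}$ is matched for some $a\in N$. The second coordinate of $\sigma$ determines this $a$, and no set is both matched and flagged. Adding a point multiplies the probability of a set by $1/7$, so

$$P(N\text{ is flagged})\le qM/7.\tag{21}$$

**The design.** Put $W=M+2$. For $x\in\{0,\ldots,M+1\}$ and $y\in V$, define

$$G_{xy}=2W(x-y)^2-2+2\delta_{xy},\qquad\tau_x=2W\sum_{y\in N^*}(x-y)^2-2|N^*|+1.$$

On $V$ the matrix $G$ has zero diagonal and positive entries elsewhere. Let $d=|N|-|N^*|$ and $Q(x)=\sum_{y\in N}(x-y)^2-\sum_{y\in N^*}(x-y)^2$. Then

$$\bar h_x(N):=\sum_{y\in N}G_{xy}-\tau_x=2WQ(x)-2d+2\cdot\mathbf 1\{x\in N\}-1\tag{22}$$

is an odd integer. Take $\kappa_x=(2M)^{-1/2}$. The field $h_x(N)=\bar h_x(N)-|N|/(2M)$ is then non-zero and has the sign of $\bar h_x(N)$.

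For each $z\in\{0,\ldots,M+1\}$ introduce an alarm with $v_z(y)=G_{zy}+\frac12\delta_{zy}$ and $\theta_z=\tau_z-2$. The difference

$$v_z(N)-\theta_z=\bar h_z(N)+2+\tfrac12\mathbf 1\{z\in N\}$$

never vanishes, and $z$ is triggered exactly when $\bar h_z(N)\le-3$. Realize this design with the Gaussian kernel by Lemma 2, with $\epsilon$ so small that $m_x(N)$ has the sign of $h_x(N)$ whenever no alarm is triggered. No $m_x(N)$ is then zero.

**Lemma 4** *If $N$ is matched, then $m_x(N)>0$ for $x\in N$ and $m_x(N)<0$ for $x\in V\setminus N$. For any $N$, if $a\in N$ and $m_a(N)<0$, then $N\setminus\{a\}$ is matched.*

**Proof:** For a matched set, (22) equals $2\cdot\mathbf 1\{x\in N\}-1$. No alarm is triggered, and the first claim follows.

For the second claim, property 3 of Lemma 2 shows that no alarm is triggered. Thus $\bar h_z(N)\ge-1$ for all $z$, and $\bar h_a(N)=-1$. By (22), $WQ(a)=d-1$. Since $Q(a)$ is an integer and $|d-1|<W$, we have $d=1$ and $Q(a)=0$. The polynomial $Q$ is therefore monic, and its linear coefficient is even, so

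$$Q(x)=(x-a)^2+2j(x-a)$$

for some integer $j$. The inequalities $\bar h_{a\pm1}(N)\ge-1$ imply $Q(a\pm1)=1\pm2j\ge0$, whence $j=0$. Comparing coefficients in $Q(x)=(x-a)^2$ gives $\sigma(N\setminus\{a\})=\sigma(N^*)$. □

**The distribution.** Take

$$L=\Big\lceil\frac{k+1}{qM}\Big\rceil\le73(k+1)M^{7/2}$$

translated copies of $\mathcal A\cup V$. As the copies move apart, the kernel matrix tends to a block diagonal matrix. Hard margin coefficients depend continuously on a strictly positive definite kernel matrix. We can therefore place the copies far enough apart that, for every training set containing all the anchors, property 1 of Lemma 2 and the signs of all the $m_x$ are as in an isolated copy.

Give each non-anchor point probability $\mu/T$, where $\mu=\log(8/7)\in[1/8,1]$. The total mass of these points is

$$\pi=\frac{LM\mu}T\le\frac{73(k+1)M^{9/2}}{600M^6}\le\frac{k+1}{8M}.\tag{23}$$

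Divide the remaining mass equally among the anchors.

Suppose that the sample contains every anchor, that exactly one copy is matched, and that at most $k$ copies are flagged. Lemmas 3 and 4 give $C\le k$. At least $M/2$ points of the matched copy are misclassified, so $R\ge M\mu/(2T)\ge r/T$. It remains to bound the probability of this event.

**The probability.** The number of non-anchor examples is $\mathrm{Binomial}(T,\pi)$. Its total variation distance from $\mathrm{Poisson}(T\pi)$ is at most $\pi$ [3]. Under the Poisson law, the non-anchor points are present independently, each with probability $1-e^{-\mu}=1/8$. By (21) and Markov's inequality, the probability that exactly one copy is matched and at most $k$ are flagged is then at least

$$Lq\left(1-(L-1)q-\frac{(L-1)qM}{7(k+1)}\right)\ge\frac{k+1}M\left(1-\frac1{16}-\frac17\right)\ge\frac{3(k+1)}{4M}.\tag{24}$$

There are $L(M+6)\le10M^{11/2}$ anchors, of total mass at least $1/2$. The probability that one of them is missing is at most

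$$10M^{11/2}e^{-30\sqrt M}\le\frac1{8M}.\tag{25}$$

Subtracting (23) and (25) from (24) leaves at least $(k+1)/(2M)\ge(k+1)/(34r)$. □

## E Proofs of Theorems 3 and 4

These designs have no alarms. Each of the four anchors gets probability $1/T$, and $V$ gets the rest. Let $\mathcal E$ be the event that each anchor occurs exactly once. For $T\ge100$,

$$P(\mathcal E)=\frac{T(T-1)(T-2)(T-3)}{T^4}\Big(1-\frac4T\Big)^{T-4}\ge0.94\,e^{-4}>\frac1{60}.\tag{26}$$

Each point of $V$ will have mass at most $1/n$, where $n$ is a free parameter. The probability that some point of $V$ is repeated tends to zero as $n\to\infty$. On $\mathcal E$, and without repetitions, the observed subset $N\subseteq V$ has exactly $T-4$ elements. In each case we fix $n$ first and then take $\epsilon$ small.

**Proof of Theorem 3:** Let $V$ contain $n$ points of each type $j\in\{0,\ldots,M\}$, where $M=\lceil16r\rceil$. Each type $j\ge1$ has mass $2r/(MT)$, and type $0$ has the remaining mass $1-(4+2r)/T>0$. The mass of a type is spread uniformly over its points.

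Condition on $\mathcal E$. The number of examples of non-zero type has mean $2r$, so it exceeds $M/2$ with probability at most $1/4$. The sum of the types has variance at most $2rM^2$. With probability at least $3/4$ it therefore lies in a fixed set of at most $4M\sqrt{2r}+1\le98r^{3/2}$ integers. Hence there is an integer $j^*$ such that, with conditional probability at least $1/(196r^{3/2})$, the types sum to $j^*$ and at least $M/2$ non-zero types are absent. By (26), for large $n$ this event, $\mathcal E$, and the absence of repetitions hold together with probability at least $r^{-3/2}/12000$.

Let $j(x)$ be the type of $x$ and put $u_x=(1,j(x))$. For small $\eta>0$ define

$$\kappa_x=(\|u_x\|^2-\eta)^{1/2},\qquad\tau_x=\frac\eta2-\langle u_x,(T-4,j^*)\rangle,$$

$$G_{xy}=\kappa_x\kappa_y-\langle u_x,u_y\rangle+2\eta\,\mathbf 1\{j(x)=j(y)\}-\eta\,\delta_{xy}.$$

The diagonal of $G$ is zero, and $G_{xy}=\eta$ for distinct points of the same type. For different types the vectors $u_x$ and $u_y$ are not parallel, so the strict Cauchy–Schwarz inequality gives $G_{xy}>0$ for small $\eta$. The design thus has a Gaussian realization.

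On the event above, $\sum_{y\in N}u_y=(T-4,j^*)$, and so

$$h_x(N)=\eta\left(2\,\#\{y\in N:j(y)=j(x)\}-\mathbf 1\{x\in N\}-\tfrac12\right).$$

This is positive on $N$ and negative on every absent type. The absent types have mass at least $r/T$. Lemmas 2 and 3 now give $C=0$ and $R\ge r/T$. □

**Proof of Theorem 4:** Let $V$ consist of $n\ge T^2$ equally likely points, and take $\kappa_x=1$. For large $n$, the event $\mathcal E$ holds without repetitions with probability at least $1/60$. On this event $V\setminus N$ has mass at least $1-5/T$.

(a) Put $\gamma=\rho/4$. Take $G_{xy}=\gamma$ for $x\ne y$ and $\tau_x=\gamma-(1-\gamma)(T-4)$. This design has a Gaussian realization. For $|N|=T-4$, the field is $-\gamma$ at every $x\notin N$, so $R\ge1-5/T$. For $x\in N$,

$$h_x(N)=-2\gamma,\qquad h_x(N\setminus\{x\})=1-2\gamma.$$

Apply Lemmas 2 and 3 to the sample with and without $x$. Up to a common positive scale and arbitrarily small errors, these two fields are the reduced margin and the leave-one-out margin of $x$. Their mixture with weights $1-\rho$ and $\rho$ is $\rho-2\gamma=\rho/2>0$. For the anchors, $a_t\ge b_t>0$ by (3). Hence $C_\rho=0$.

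(b) Take $G_{xy}=-1$ for $x\ne y$ and $\tau_x=\frac12-2(T-4)$. For $|N|=T-4$ the field is $h_x(N)=\mathbf 1\{x\in N\}-\frac12$. Lemmas 2 and 3 give $C=0$ and $R\ge1-5/T$. The kernel of Lemma 2 satisfies $K_0\ge-\epsilon^2$, and we may take $\epsilon^2\le\eta$. □
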